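# Limits of Tight Convex Relaxations for the Expansion Planning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Expansion planning for gas and water networks is solved by spatial branch-and-bound. Lenz and Serrano accelerated this method by replacing the factorable relaxation of the potential loss function $y\,\mathrm{sgn}(x)|x|^\alpha$, $\alpha>1$, with its envelopes. This paper studies how large that gain can be, measured by the number of leaves of a smallest tree proving a given dual bound. With $m$ expandable pipes on cycles, the largest possible gain is exactly $2^m$. For circuit rank at most $r\le m$, it lies between $2^{r-1}(m-r+1)$ and $K^r m$, where $K$ depends only on $\alpha$. If costs do not increase with the resistance, even the best convexification of single pipes gains only a factor that is independent of the accuracy. In contrast, there are instances on which convexifying pairs of pipes gains a factor of order at least $\varepsilon^{-r/2}$ at accuracy $\varepsilon$.

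**Keywords** Convex envelopes · Spatial branch-and-bound · Lower bounds · Expansion planning of energy networks

**Mathematics Subject Classification** 90C26 · 90C57 · 90C35

## 1 Introduction

The only nonconvex term in the split-pipe model of network expansion is the potential loss $y\,g(x)$, where $g(x)=\mathrm{sgn}(x)|x|^\alpha$ and $\alpha>1$. General-purpose solvers relax it by convexifying $z=g(x)$ and the product $yz$ separately. Lenz and Serrano [8] derived the convex and concave envelopes of the whole term. In their experiments with SCIP, this gave speed-ups of up to 58%. The ratios of the node counts were between 1.14 and 1.25.

The goal of this paper is to determine how far such improvements can go. There are three questions. Can the gain grow with the size of the network? Can it grow with the required accuracy? How much more could a better convexification of a pipe achieve?

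To separate the relaxation from the branching rule, we compare smallest branch-and-bound trees. Trees may branch on flows, resistances and potentials, and may use any bound tightening that keeps all feasible points. Our results concern these trees, not the running time of a particular solver. Below, $m$ is the number of expandable pipes that lie on cycles, and $r$ is the circuit rank.

**Contributions**

(i) We show that every envelope cut follows from the factorable relaxation after one branching on the flow. Hence the envelopes reduce the tree size by a factor of at most $2^m$, at every accuracy. We construct instances that attain $2^m$ exactly.

(ii) We show that the worst-case gain is exponential in the circuit rank but only linear in the number of pipes. For $1\le r\le m$, it lies between $2^{r-1}(m-r+1)$ and $K^rm$. The constant $K$ depends only on $\alpha$. It is large, and we do not optimize it.

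(iii) For nonincreasing costs, we prove an accuracy-independent bound for the strongest single-pipe relaxation, which also uses the potential bounds and the cost function. No such bound holds for pairs of pipes.

**Outline** Section 2 states the model and defines the trees. Section 3 discusses earlier work and reduces a dual bound to one cut per pipe. Section 4 proves the upper bounds, and Sect. 5 constructs instances for the lower bounds. Section 6 treats relaxations that are stronger than the envelopes. Section 7 concludes.

## 2 Expansion Planning Problem

**Model formulation** Let $(\mathcal V,\mathcal A)$ be a connected directed graph with a balanced demand vector $b$. After eliminating the cost variables, the model of [8] reads

$$\min\ \sum_{a\in\mathcal A}C_a(y_a)$$

subject to

$$\pi_v-\pi_w=y_a\,g(x_a)\qquad \forall a=(v,w)\in\mathcal A,\tag{1a}$$

$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall v\in\mathcal V,\tag{1b}$$

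and $(x,y,\pi)\in B^0$. Here $B^0$ is a compact box on which $y>0$, and $C_a$ is convex and piecewise linear with $k_a$ pieces. We write $\theta_a=\pi_v-\pi_w$. Since $g$ is odd, arcs can be reversed without changing the problem or its relaxations.

A pipe is *expandable* if its resistance bounds satisfy $\underline y_a<\bar y_a$. Cycles and bridges refer to the underlying undirected graph, and $r=|\mathcal A|-|\mathcal V|+1$. The flow on a bridge is fixed by (1b).

**Relaxations** For intervals $X$ and $Y$, let

$$E(X,Y)=\operatorname{conv}\{(x,y,y\,g(x)):x\in X,\ y\in Y\}.$$

This is the region between the convex and the concave envelope. The factorable relaxation $F(X,Y)$, see [8, Sect. 5], consists of all $(x,y,\theta)$ for which some $z$ satisfies

$$(x,z)\in\operatorname{conv}\{(x',g(x')):x'\in X\},\tag{2a}$$

$$(y,z,\theta)\in\operatorname{conv}\{(y',z',y'z'):y'\in Y,\ z'\in g(X)\}.\tag{2b}$$

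Both sets grow with $X$ and $Y$. We have $E\subseteq F$, with equality if $X$ or $Y$ is a single point.

Let $B$ be a box with flow intervals $X_a$ and resistance intervals $Y_a$. For $R\in\{E,F\}$, the dual bound $\mathrm{LB}_R(B)$ is the minimum cost over all points of $B$ that satisfy (1b) and $(x_a,y_a,\theta_a)\in R(X_a,Y_a)$ for all $a$. It is $+\infty$ if there is no such point.

**Trees** A tree starts with the box $B^0$. At each node, the box may be shrunk as long as no feasible point is lost. The node then becomes a leaf, or it is split on one variable at an arbitrary point.

For $\gamma$ below the optimal value, let $T_R(\gamma)$ be the least number of leaves of a tree in which every leaf satisfies $\mathrm{LB}_R>\gamma$. It is finite, since the relaxation error tends to zero with the diameter of the box. For fixed $\alpha$, the *worst-case gain* is

$$\sigma(m,r)=\sup\frac{T_F(\gamma)}{T_E(\gamma)}.$$

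The supremum runs over all instances with circuit rank at most $r$ and at most $m$ expandable pipes on cycles, and over all such $\gamma$.

Our lower bounds hold with this generous form of bound tightening. Our upper bounds need little of it. They refine the leaves of a given tree, tightening only by (1b) and, in Sect. 6, by single equations (1a).

## 3 Preliminaries on Comparing Relaxations

Factorable relaxations go back to McCormick [11]. They are usually compared with convex hulls by gaps [10] or by volumes [13]. For $y\,g(x)$, Propositions 5.1 and 5.2 of [8] identify regions where the two underestimators agree. Composite relaxations [5] and axis-aligned relaxations [14] strengthen the factorable construction by using more information about the factors. Convex hulls that account for bounds on the output are known for bilinear terms [1] and for a pipe of fixed resistance [12]. Liers et al. [9] convexify several pipes simultaneously.

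The closest results on tree size concern cutting planes derived from disjunctions. Basu et al. [2, Theorem 2.7] show that, in fixed dimension $n$, a proof with $k$ cuts from disjunctions of bounded complexity can be simulated by a tree of size $O(k^{n+1})$. Our Corollary 4.1 is in this spirit, whereas Theorem 4.2 removes the dimension from the exponent of the number of cuts. They also separate cuts from branching by copying a small instance [2, Theorem 2.2]. We use this idea in Sect. 5, together with the standard argument that no leaf can contain two points of a suitable set, see [3, 7]. To the best of our knowledge, the worst-case effect of the envelopes of $y\,g(x)$ on tree size has not been determined before.

We first note that a dual bound depends on only one cut per pipe.

**Lemma 3.1** *Let $\mathrm{LB}_E(B)>\gamma$. Then there are affine functions*

$$\Lambda_a(x,y,\theta)=\mu_a\theta-\lambda_ax-\nu_ay-\gamma_a,$$

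*nonnegative on $E(X_a,Y_a)$, such that $\sum_a\Lambda_a(x_a,y_a,\theta_a)<0$ at every point of $B$ that satisfies (1b) and costs at most $\gamma$.*

**Proof** The vectors $(x_a,y_a,\theta_a)_{a\in\mathcal A}$ of these points form a polytope $Q$. If $Q$ is empty, take $\Lambda_a=0$. Otherwise, $Q$ can be strictly separated from the compact convex set $\prod_aE(X_a,Y_a)$, because the two are disjoint. Split the separating functional into one summand per pipe, and subtract from each summand its minimum over $E(X_a,Y_a)$. □

In particular, a sub-box of $B$ has $\mathrm{LB}_F>\gamma$ whenever the minima of the $\Lambda_a$ over its factorable relaxations have a nonnegative sum.

## 4 Simulating the Envelopes by Branching

### 4.1 One Branching per Cut

Let $\Lambda=\mu\theta-\lambda x-\nu y-\gamma'$. If $\mu\ne0$, we call $\xi=g^{-1}(\nu/\mu)$ the *threshold* of $\Lambda$. If $\mu=0$, there is no threshold.

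**Lemma 4.1** *If the interior of $X$ contains no threshold of $\Lambda$, then $\Lambda$ has the same minimum over $F(X,Y)$ and $E(X,Y)$.*

**Proof** The function $\mu z-\nu$ does not change sign on $g(X)$. Hence some endpoint $\hat y$ of $Y$ satisfies $(\mu z-\nu)(y-\hat y)\ge0$ on $Y\times g(X)$. The linear inequality $\mu\theta-\nu y\ge\hat y(\mu z-\nu)$ is therefore valid for (2b), so that

$$\Lambda\ \ge\ \hat y(\mu z-\nu)-\lambda x-\gamma'.$$

The right-hand side is affine in $(x,z)$, so its minimum over (2a) is attained at a point with $z=g(x)$. There it equals $\Lambda(x,\hat y,\hat y g(x))$. □

Thus, the envelopes are the closure of the factorable relaxation under a single spatial branching.

**Theorem 4.1** *For $X=[s,t]$,*

$$E(X,Y)=\bigcap_{\xi\in X}\operatorname{conv}\big(F([s,\xi],Y)\cup F([\xi,t],Y)\big).$$

**Proof** Each set on the right contains the graph of $y\,g(x)$. Conversely, let $\Lambda\ge0$ on $E(X,Y)$. Choose $\xi$ as its threshold if this lies in $X$, and arbitrarily otherwise. By Lemma 4.1, $\Lambda\ge0$ on both factorable relaxations. □

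For the rest of this section, fix a leaf $B$ with $\mathrm{LB}_E(B)>\gamma$, and take the functions $\Lambda_a$ from Lemma 3.1. Let $P$ be the polytope of flows in $B$ that satisfy (1b). We assume $P\neq\emptyset$, since otherwise $\mathrm{LB}_F(B)=\infty$. After fixing the flows on the bridges, $F=E$ holds for all pipes except the expandable pipes on cycles.

**Corollary 4.1** *We have $\sigma(m,r)\le\sum_{i=0}^r\binom mi\le2^m$.*

**Proof** Go through the expandable pipes on cycles that have a threshold $\xi_a$. Branch at $x_a=\xi_a$ in each current node on whose flow polytope $x_a-\xi_a$ takes both positive and negative values. Finally, tighten all flow bounds by (1b). By Lemmas 3.1 and 4.1, all resulting boxes have $\mathrm{LB}_F>\gamma$.

These boxes correspond to distinct regions of an arrangement of at most $m$ hyperplanes in the affine hull of $P$. This space has dimension at most $r$, so there are at most $\sum_{i\le r}\binom mi$ regions. □

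### 4.2 Reduction to One-Dimensional Problems

For fixed $r$, Corollary 4.1 gives a bound of order $m^r$. To improve it, we let the slack of some cuts pay for the violation of others.

Delete the bridges. Each remaining component with an arc is a cycle or a subdivision of a graph of minimum degree at least three. A graph of the latter kind with circuit rank $r'$ has at most $3r'-3$ edges. Hence the pipes on cycles fall into $n\le3r$ *classes* of pipes in series. After reversing arcs, (1b) implies

$$x_a=u_j-o_a\qquad\text{for all pipes $a$ of class $j$},$$

where $u_j$ is the flow on one pipe of the class and $o_a$ is constant. Let $I_j$ be the range of $u_j$ over $P$, and let $M_j$ be the set of expandable pipes of the class. For an interval $J\subseteq I_j$, put

$$h_j(J)=\sum_{a\in M_j}\ \min_{F(J-o_a,\,Y_a)}\Lambda_a .$$

Intervals $J_1,\dots,J_n$ define a sub-box of $B$ with flow intervals $J_j-o_a$. For this box,

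$$\sum_jh_j(J_j)\ge0\quad\Longrightarrow\quad \mathrm{LB}_F>\gamma.\tag{3}$$

If $I_j$ is a single point, then $h_j(I_j)\ge0$, and we ignore the class.

We now consider one class and drop the index $j$. For $a\in M$, define

$$\psi_a(z)=\min_{y\in Y_a}\,y(\mu_az-\nu_a)-\gamma_a,\qquad \ell_a(x)=\psi_a(g(x))-\lambda_ax .$$

Then $\psi_a$ is concave, and $\ell_a\ge0$ on $X_a$. For an interval $J\subseteq I$ of length $|J|>0$, let

$$L(J)=\sum_{a\in M}\ \min_{J-o_a}\ell_a,\qquad N(J)=\sum_{a\in M}\frac{|\lambda_a|\,|J|^2}{|J|+\operatorname{dist}(o_a,J)} .$$

The quantity $L$ measures slack, and $N$ will bound the relaxation error.

Enlarging $J$ cannot increase $L(J)$ and cannot decrease $N(J)/|J|$. In particular, $N$ is superadditive. If $J'$ is a half of $J$, then $|J'|+\operatorname{dist}(o_a,J')\le|J|+\operatorname{dist}(o_a,J)$, and so

$$N(J)/4\ \le\ N(J')\ \le\ N(J)/2.\tag{4}$$

### 4.3 Properties of the Slack and the Error

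In the following, $c_1,c_2,\dots$ are positive constants that depend only on $\alpha$. For $x_1<x_2<x_3$, define $\tau\in(0,1)$ and $D$ by

$$g(x_2)=(1-\tau)g(x_1)+\tau g(x_3),\qquad D(x_1,x_2,x_3)=x_2-(1-\tau)x_1-\tau x_3 .$$

**Lemma 4.2** *There are constants $c_1$ and $c_2\ge1$ such that, for $0\le x_1<x_2<x_3$,*

$$c_1\ \le\ \frac{D(x_1,x_2,x_3)\,\max_i|x_i|}{(x_2-x_1)(x_3-x_2)}\ \le\ c_2 .$$

*For three nonpositive points, the same holds with $-D$ in place of $D$.*

**Proof** By symmetry and homogeneity, we may assume $x_1\ge0$ and $x_3=1$. Let

$$\chi(x)=\frac{1-x^\alpha}{1-x}=\alpha\int_0^1\big(s+(1-s)x\big)^{\alpha-1}ds\ \in[1,\alpha].$$

A direct computation gives

$$\frac{D}{(x_2-x_1)(1-x_2)}=\frac1{\chi(x_1)}\cdot\frac{\chi(x_2)-\chi(x_1)}{x_2-x_1}.$$

Moreover, $\chi'(x)=\alpha(\alpha-1)\int_0^1(1-s)\big(s+(1-s)x\big)^{\alpha-2}ds$. Since $s\le s+(1-s)x\le1$, this derivative lies between the numbers $1$ and $\alpha(\alpha-1)/2$. The mean value theorem completes the proof. □

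**Lemma 4.3** *We have $h(J)\ge L(J)-c_2N(J)$.*

**Proof** Let $a\in M$ and $J-o_a=[s,t]$. Take a point of $F([s,t],Y_a)$, and write its auxiliary variable as $z=(1-\tau)g(s)+\tau g(t)$. The inequality

$$\mu_a\theta-\nu_ay-\gamma_a\ \ge\ (1-\tau)\psi_a(g(s))+\tau\psi_a(g(t))$$

is linear in $(y,z,\theta)$. It holds for $\theta=yz$ by concavity of $\psi_a$, and so it holds on (2b). Therefore,

$$\Lambda_a\ \ge\ (1-\tau)\ell_a(s)+\tau\ell_a(t)-\lambda_a\big[x-(1-\tau)s-\tau t\big].$$

The bracket is affine in $(x,z)$, so its largest absolute value over (2a) is attained with $z=g(x)$. If $s<0<t$, this value is at most $|J|$, and $\operatorname{dist}(o_a,J)=0$. Otherwise, Lemma 4.2 bounds it by $c_2|J|^2/(|J|+\operatorname{dist}(o_a,J))$. Summing over $a$ proves the claim. □

The next lemma is the main estimate. It states that the slack cannot be small in many places unless the error is small too, regardless of the number of pipes.

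**Lemma 4.4** *There are an absolute constant $R_0$ and a constant $c_3$ with the following property. If $I$ is partitioned into $R_0$ intervals with $N\ge\omega$, then one of them has $L\ge c_3\omega$.*

**Proof** Color each triple of reals according to whether its first gap exceeds its second. By Ramsey's theorem, see [4], there is an $R_0$ such that any $R_0+1$ reals contain $18$ whose consecutive differences are monotone. Apply this to the endpoints of the partition. We obtain consecutive intervals $G_1,\dots,G_{17}$, each a union of given intervals. By symmetry, we may assume $|G_1|\le\dots\le|G_{17}|$.

Fix $a\in M$, and choose a minimizer of $\ell_a(\cdot-o_a)$ in each of the nine intervals $G_i$ with $i$ odd. Classify these points by their side of $o_a$ and by an endpoint of $Y_a$ that attains the minimum in $\psi_a$. There are four types, so three points $v_1<v_2<v_3$ have the same type. Put $x_i=v_i-o_a$.

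At these three points, $\ell_a(x)+\lambda_ax$ agrees with one affine function of $g(x)$. Since $\ell_a\ge0$,

$$|\lambda_aD(x_1,x_2,x_3)|=\big|\ell_a(x_2)-(1-\tau)\ell_a(x_1)-\tau\ell_a(x_3)\big|\ \le\sum_{i\text{ odd}}\ \min_{G_i-o_a}\ell_a .$$

Let $w=v_3-v_2$ and $d=\operatorname{dist}(o_a,G_1)$. Each gap between the $v_i$ contains an interval with even index. Hence $v_2-v_1\ge|G_1|$, and $w$ is at least the length of every $G_i$ up to the one containing $v_2$. It follows that $\max_i|x_i|\le d+16w$. Lemma 4.2 gives

$$|D(x_1,x_2,x_3)|\ \ge\ \frac{c_1|G_1|\,w}{d+16w}\ \ge\ \frac{c_1}{16}\cdot\frac{|G_1|^2}{|G_1|+d}.$$

Summing over $a$ yields $\sum_{i\text{ odd}}L(G_i)\ge c_1N(G_1)/16\ge c_1\omega/16$. Thus some $G_i$ has $L\ge c_1\omega/144$, and so does every given interval inside it. □

### 4.4 Construction of the Tree

We index partitions by *levels* $\omega\in\{2^i:i\in\mathbb Z\}$.

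**Proposition 4.1** *There are partitions $\mathcal P_\omega$ of $I$ into intervals with the following properties.*

*(a) For large $\omega$, $\mathcal P_\omega=\{I\}$. For small $\omega$, $h(J)\ge0$ for all $J\in\mathcal P_\omega$.*

*(b) $\mathcal P_{\omega/2}$ arises from $\mathcal P_\omega$ by cutting each member into at most three parts. The two partitions differ for at most $|M|$ levels.*

*(c) $\sum_{J\in\mathcal P_\omega}\exp(-h(J)/\omega)\le c_4$.*

**Proof** Let $\mathcal D_\omega$ be the partition obtained from $I$ by repeatedly bisecting every interval with $N>\omega$. We call the endpoints of its members *grid points*. By (4), the partition is finite, and each member other than $I$ has $N>\omega/4$. Also by (4), passing to $\mathcal D_{\omega/2}$ bisects each member at most once.

Let $\Xi$ consist of the endpoints of $I$ and those shifted thresholds $\xi_a+o_a$, $a\in M$, that lie in $I$. Round every grid point both down and up to $\Xi$. Let $\Xi_\omega$ be the resulting set, and let $\mathcal P_\omega$ be the partition it defines.

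If a member $J$ of $\mathcal P_\omega$ has a grid point in its interior, then it has no point of $\Xi$ there. Hence each $J$ has no interior point in $\Xi$, or is contained in a member of $\mathcal D_\omega$. In the first case, $h(J)=L(J)$ by Lemma 4.1. In the second case, Lemma 4.3 applies. Thus,

$$h(J)\ \ge\ L(J)-c_2\omega\qquad\forall J\in\mathcal P_\omega.\tag{5}$$

(a) For $\omega\ge N(I)$, we have $\mathcal P_\omega=\{I\}$. If $N(I)=0$, then $h(I)\ge0$ by Lemma 4.3. Otherwise, the mesh of $\mathcal D_\omega$ tends to zero with $\omega$. Eventually $\Xi_\omega=\Xi$, and then $h=L\ge0$ on all members.

(b) The sets $\Xi_\omega$ grow as $\omega$ decreases, and they can grow at most $|M|$ times. A member that is cut lies in a member of $\mathcal D_\omega$. It therefore has at most one new grid point in its interior, which yields at most two cuts. Other grid points yield none, since the endpoints of the member belong to $\Xi$.

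(c) If $p_0<\dots<p_4$ belong to $\Xi_\omega$, then $(p_0,p_2)$ and $(p_2,p_4)$ each contain a grid point. Hence $N([p_0,p_4])>\omega/4$. By superadditivity, an interval containing $4q$ members of $\mathcal P_\omega$ has $N\ge q\omega/4$.

Let $t\ge1$ be an integer and $q=\lceil4t/c_3\rceil$. Suppose that $4qR_0$ members have $L<t\omega$. Cut $I$ into $R_0$ intervals, each containing at least $4q$ of these members. All of these intervals have $L<t\omega$ and $N\ge t\omega/c_3$, which contradicts Lemma 4.4. Together with (5) and $L\ge0$, this gives

$$\sum_{J\in\mathcal P_\omega}e^{-h(J)/\omega}\ \le\ e^{c_2}\sum_{t\ge1}4R_0\lceil4t/c_3\rceil\,e^{1-t}=:c_4 .\qquad\square$$

**Theorem 4.2** *There is a constant $K$, depending only on $\alpha$, such that $\sigma(m,r)\le K^rm$ for all $m,r\ge1$.*

**Proof** Apply Proposition 4.1 to every class. A *cell* of level $\omega$ is a product $J_1\times\dots\times J_n$ of members of the partitions of that level. Call it *open* if $\sum_jh_j(J_j)<0$. By (c), the number of open cells of level $\omega$ is at most

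$$\sum_{J_1,\dots,J_n}\exp\Big(-\sum_jh_j(J_j)/\omega\Big)\ \le\ c_4^{\,n}.$$

Start at a level with a single cell. At each level, cells that are not open become leaves, as (3) permits. Each open cell is split into its at most $3^n$ cells of the next level, by branching on the $u_j$ and tightening by (1b).

By (a), the process terminates. By (b), branching occurs on at most $m$ levels. Hence $B$ is replaced by at most $1+m(3c_4)^n$ leaves. Since $n\le3r$, we can take $K=2(3c_4)^3$. □

## 5 Instances with a Large Gain

### 5.1 Setup

Our networks consist of cycles, called *blocks*, that share one node, the *hub*. The potential of the hub is fixed at a large value. The other potential bounds are wide enough to contain all points used below. Each block has one free flow parameter $u$, and the demands are chosen to produce the stated flows.

**Objectives** We may add a term $w\pi_v$ to the objective as follows. Attach to $v$ a new pipe with flow bounds $[-1,1]$ that carries one unit of flow. Fix the potential of its other end at a value $\hat\pi$.

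- If $w<0$, direct the pipe away from $v$ and take $\hat\pi$ below the range of $\pi_v$. Then $y=\pi_v-\hat\pi$.
- If $w>0$, direct it towards $v$ and take $\hat\pi$ above that range. Then $y=\hat\pi-\pi_v$.

Give $y$ the corresponding range and the cost $|w|(\bar y-y)$. This cost equals $w\pi_v$ up to a constant. The envelopes are exact on this pipe, because its flow is at a bound. The pipe is a bridge, so $m$ and $r$ do not change.

We can therefore use objectives that are linear in the $\theta_a$, and we state their values up to an additive constant. All points below are extended to the new pipes so that (1a) holds there.

**Witnesses** The *span* of two feasible points is the smallest box containing both. A *witness* for them is a point of negative objective value that is feasible for the factorable relaxation of their span. It remains feasible for every larger box. The resistances of the new pipes are affine in single potentials, so they lie in the span whenever the potentials do.

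We also use the function

$$\rho(x)=g(x)-\alpha x+\alpha-1 .$$

It is nonnegative on $[-1,\infty)$, and $\rho(1+t)=\tfrac12\alpha(\alpha-1)t^2+o(t^2)$.

### 5.2 A Triangle with Two Optimal Solutions

**Proposition 5.1** *There is a block with one expandable pipe on its cycle and root bound $\mathrm{LB}_E=0$ that has two feasible points of value $0$ with a witness.*

**Proof** Let $\beta\in(-1,0)$ be the point at which the tangent to $g$ passes through $(1,1)$, see [8, Proposition 4.2]. This line overestimates $g$ on $[\beta,1]$. Denote its slope by $\kappa>0$.

Pipes 1 and 2 form a path from the hub, and pipe 3 is parallel to this path. Their flows are $u$, $u+2$ and $3-u$, with bounds $[\beta,1]$, $[-1,3]$ and $[-1,4]$. We fix $y_1=y_3=1$. For pipe 2, let

$$p=\beta+2,\qquad \theta^-=g(3-\beta)-g(\beta),\qquad \theta^+=g(2)-1,$$

$$\bar y=\theta^-/g(p),\qquad \underline y=\theta^+/g(3).$$

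Then $\theta^->\theta^+>0$ and $\bar y>\underline y$. The choices $(u,y_2)=(\beta,\bar y)$ and $(u,y_2)=(1,\underline y)$ satisfy $\theta_1+\theta_2=\theta_3$. They define feasible points $Z^-$ and $Z^+$.

Put

$$\lambda=\frac{\alpha\theta^-}{p},\qquad \nu=\frac{\theta^--\theta^++\lambda(3-p)}{\bar y-\underline y}>0 .$$

On $[-1,3]$, the function $\bar yg(x)-\lambda x=\theta^-\big(\rho(x/p)+1-\alpha\big)$ is minimal at $p$. The function $\underline yg(x)-\lambda x$ is minimal at $3$, since $\underline yg'(x)\le\alpha\theta^+/3<\lambda$. By the choice of $\nu$, both $Z^-$ and $Z^+$ minimize $\theta_2-\lambda x_2-\nu y_2$ over the hull of pipe 2. Both also minimize $\kappa u-\theta_1$ over the hull of pipe 1.

Hence both points are optimal for the envelope relaxation with the objective

$$\theta_2-\nu y_2-\frac\lambda\kappa\theta_1=(\theta_2-\lambda x_2-\nu y_2)+\frac\lambda\kappa(\kappa u-\theta_1)+2\lambda .$$

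We normalize their value to $0$.

For the witness, take the midpoint of $Z^-$ and $Z^+$ and change only $y_2$. Choose $z'$ slightly below $g(3)$, and let $(y_2,z,\theta_2)$ be the midpoint of

$$(\bar y,\,g(p),\,\theta^-)\qquad\text{and}\qquad(\theta^+/z',\,z',\,\theta^+).$$

This point satisfies (2b). Condition (2a) holds at $x_2=(p+3)/2$, because $g$ is strictly convex on $[p,3]$ and $z'$ is close to $g(3)$. The value of $\theta_2$ is unchanged and $y_2$ has increased, so the objective value is negative. □

We denote the value of this witness by $-\delta_0$.

### 5.3 A Cycle with Many Scales

**Proposition 5.2** *For every $k\ge1$, there is a block with $k+1$ expandable pipes on its cycle, optimal value $0$ and root bound $\mathrm{LB}_E=0$. It has $k+1$ feasible points of value less than $\delta_0$, any two of which have a witness.*

**Proof** For small $\delta>0$, let $u_0=1$ and $u_j=1+\delta^{k+1-j}$ for $j=1,\dots,k$. Pipes $1,\dots,k$ form a path from the hub. They carry the flow $u$, and $y_j\in[u_j^{1-\alpha},1]$. A parallel path carries the flow $2-u$. It consists of pipe $0$, with $y_0=1/2$, followed by a pipe $*$ with $y_*\in[1/4,2k]$. All flow bounds are $[-1,2]$.

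Let $\nu_j=(\alpha-1)(u_j-1)/(1-u_j^{1-\alpha})>0$, and define

$$\Lambda_j=\theta_j-\alpha u+\alpha-1+\nu_j(1-y_j),\qquad \Lambda_0=2\theta_0-\alpha(2-u)+\alpha-1 .$$

Under (1a), $\Lambda_j$ equals $\rho(u)$ for $y_j=1$ and $u_j\rho(u/u_j)$ for $y_j=u_j^{1-\alpha}$. Likewise, $\Lambda_0=\rho(2-u)$. Hence all these functions are nonnegative on the hulls of their pipes. We take the objective

$$\sum_{j=1}^k\big(\theta_j+\nu_j(1-y_j)\big)+2k\theta_0-2k=\sum_{j=1}^k\Lambda_j+k\Lambda_0 .$$

For $i=0,\dots,k$, define $Z_i$ as follows. Set $u=u_i$. Among the pipes $1,\dots,k$, put pipe $i$ at its lower resistance bound and the others at $1$. Finally, set

$$y_*=\frac{\theta_1+\dots+\theta_k-g(2-u)/2}{g(2-u)}.\tag{6}$$

As $\delta\to0$, this tends to $k-1/2$, so $Z_i$ is feasible. The value of $Z_0$ is $0$, and the other values tend to $0$.

Now let $i<j$ and $d=u_j-u_i$. Then $u_i-1=o(d)$ as $\delta\to0$. For fixed $\eta\in(0,1)$, let $u=u_i+\eta d$, and define $\tau$ by $g(u)=(1-\tau)g(u_i)+\tau g(u_j)$. Set

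$$(y_j,\theta_j)=(1-\tau)\big(1,\,g(u_i)\big)+\tau\big(u_j^{1-\alpha},\,u_j\big).$$

This satisfies (2a) and (2b) with $z=g(u)$. Give the other pipes of the first path resistance $1$, impose (1a) on all pipes except $j$, and determine $y_*$ by (6).

For small $\delta$, we have $g(u_i)<u_j$. Therefore $\theta_l(Z_i)\le\theta_l\le\theta_l(Z_j)$ for all $l=1,\dots,k$. Moreover, $\theta_0$ is monotone in $u$, and (6) is increasing in $u$ and in the $\theta_l$. Hence all potentials and resistances lie in the span of $Z_i$ and $Z_j$.

At this point, $\Lambda_j=(1-\tau)\rho(u_i)-\alpha D(u_i,u,u_j)$. The remaining terms of the objective sum to $(k-1)\rho(u)+k\rho(2-u)$. By Lemma 4.2, the objective value is at most

$$d^2\Big(\tfrac12(2k-1)\alpha(\alpha-1)\eta^2-\alpha c_1\eta(1-\eta)+o(1)\Big).$$

This is negative for all pairs $i<j$ if we first choose $\eta$ and then $\delta$ small enough. □

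### 5.4 The Worst-Case Gain

**Theorem 5.1** *Let $\alpha>1$ and $m,r\ge1$. If $r\ge m$, then $\sigma(m,r)=2^m$. If $r\le m$, then*

$$2^{r-1}(m-r+1)\ \le\ \sigma(m,r)\ \le\ \min\Big\{\sum_{i=0}^r\binom mi,\ K^rm\Big\}.$$

*The lower bounds hold on instances with linear nonincreasing costs and $\underline x_a<0<\bar x_a$ for all pipes, on which the envelopes close the gap at the root.*

**Proof** The upper bounds are Corollary 4.1 and Theorem 4.2.

If $r\ge m$, join $m$ triangles at the hub. If $r<m$, join $r-1$ triangles and one block from Proposition 5.2 with $k=m-r$. In both cases, the optimal value and $\mathrm{LB}_E(B^0)$ are $0$. Combining the distinguished points of the blocks gives $2^m$ and $2^{r-1}(m-r+1)$ feasible points, respectively.

Any two of these points have a witness. If they differ in a triangle, use the witness of that triangle and copy the first point in all other blocks. The other blocks contribute less than $\delta_0$ in total. Otherwise, use the witness of the long cycle, and note that the triangles contribute $0$.

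Choose $\gamma<0$ above the values of these finitely many witnesses. Then $T_E(\gamma)=1$. The leaves of any tree cover all feasible points, and a leaf with $\mathrm{LB}_F>\gamma$ contains at most one of our points. This proves the lower bounds. □

In particular, the worst-case gain on networks with a single cycle lies between $m$ and $m+1$.

**Remark 5.1** An exponential gain does not require high accuracy. Take $m$ triangles and $1\le j\le m$. If the distinguished points in a box differ in at least $j$ triangles, combining witnesses gives $\mathrm{LB}_F\le-j\delta_0$. Hence $T_F(-j\delta_0)\ge2^{m-j+1}$. Before normalization, the optimal cost is proportional to $m$. The gain is thus $2^{\Omega(m)}$ for every sufficiently small fixed relative gap.

## 6 Convexification Beyond the Envelopes

### 6.1 The Best Relaxation of a Single Pipe

The envelopes ignore the potential bounds and the shape of the cost function. To account for both, let $H_a(B)$ be the convex hull of all $(x_a,\pi_v,\pi_w,C_a(y_a))$ whose arguments satisfy (1a) and the bounds of $B$. Let $\mathrm{LB}_H(B)$ be the minimum of $\sum_ac_a$ subject to (1b) and $(x_a,\pi_v,\pi_w,c_a)\in H_a(B)$ for all $a$. Define $T_H$ accordingly.

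The variable $y_a$ appears in the constraints of no other pipe. Hence no convex relaxation built from one pipe and its bounds at a time gives a better dual bound.

**Theorem 6.1** *If all $C_a$ are nonincreasing, then for every $\gamma$ below the optimal value,*

$$T_F(\gamma)\ \le\ T_H(\gamma)\prod_{a\text{ on a cycle}}72k_a .$$

**Proof** Let $\mathrm{LB}_H(B)>\gamma$. If some $H_a(B)$ is empty or (1b) has no solution in $B$, bound tightening empties the box. Otherwise, separate $\prod_aH_a(B)$ from the polyhedron given by the bounds on $x$ and $\pi$, by (1b), and by $\sum_ac_a\le\gamma$. As in Lemma 3.1, we obtain one valid inequality per pipe, such that no point of the polyhedron satisfies all of them. Written in the form "$\ge0$", each has a nonnegative coefficient of $c_a$, because $c_a$ can be decreased freely in the polyhedron.

On a bridge, the inequality holds for the factorable relaxation once the flow is fixed. For any other pipe, we split $X_a\times Y_a$ into at most $72k_a$ rectangles on whose factorable relaxations it holds, with $c_a=C_a(y_a)$. Doing this for one pipe after another proves the theorem.

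Split $Y_a$ at the breakpoints of $C_a$, and split $X_a$ at $0$. Consider one of the at most $2k_a$ resulting rectangles $X\times Y$. By symmetry, assume $X\subseteq[0,\infty)$.

Minimize the potential terms of the inequality over the bounds of $\pi_v,\pi_w$, subject to $\pi_v-\pi_w=\theta$. This gives a convex function $\phi$ with at most two linear pieces on a compact interval $\Theta$. We call its breakpoint and the endpoints of $\Theta$ *corners*. It suffices to enforce

$$\phi(\theta)-\nu y-\lambda x-\gamma'\ \ge\ 0,\tag{7}$$

which is known to hold on $X\times Y$ whenever $\theta=yg(x)\in\Theta$. Here $\nu\ge0$, since $C_a$ is nonincreasing.

Shrink $X$ to the interval of those $x$ for which $g(x)Y$ meets $\Theta$. If at most one point remains, we are done. Otherwise, split $X$ at the following points:

- those where $\hat yg(x)$ is a corner for an endpoint $\hat y$ of $Y$;
- those where $\mu g(x)=\nu$ for a nonzero slope $\mu$ of $\phi$.

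This gives at most nine intervals. Let $J=[s,t]$ be one of them, and let $x^\circ$ be in its interior. The function $y\mapsto\phi(yg(x^\circ))-\nu y$ has a minimizer $y^\circ$ that is an endpoint of $Y$ or for which $y^\circ g(x^\circ)$ is a corner. By the choice of the splits, exactly one of these holds.

*Case 1: $y^\circ$ is an endpoint of $Y$.* For $x\in J$, the value $y^\circ g(x)$ stays in one linear piece of $\phi$. Let $\hat\phi\le\phi$ be the affine extension of this piece, with slope $\mu$. The point $y^\circ$ minimizes $(\mu g(x^\circ)-\nu)y$ over $Y$, and the sign of $\mu g(x)-\nu$ is constant in the interior of $J$. Therefore, on $J\times Y$,

$$\hat\phi(yg(x))-\nu y-\lambda x-\gamma'\ \ge\ \phi(y^\circ g(x))-\nu y^\circ-\lambda x-\gamma'\ \ge\ 0 .$$

By Lemma 4.1, (7) holds on $F(J,Y)$ with $\hat\phi$ in place of $\phi$, and hence with $\phi$.

*Case 2: $\theta^\circ=y^\circ g(x^\circ)$ is a corner.* Here $y^\circ$ is interior to $Y$, so $\nu/g(x^\circ)$ is a subgradient of $\phi$ at $\theta^\circ$. By the choice of the splits, we have $s>0$, $\theta^\circ/g(\xi)\in Y$ and $\nu/g(\xi)\in\partial\phi(\theta^\circ)$ for all $\xi\in J$. In particular, the concave function

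$$\ell(x)=\phi(\theta^\circ)-\nu\theta^\circ/g(x)-\lambda x-\gamma'$$

is nonnegative on $J$. For each $\xi\in J$, the left-hand side of (7) is at least

$$\Lambda_\xi(x,y,\theta)=\phi(\theta^\circ)+\frac{\nu}{g(\xi)}(\theta-\theta^\circ)-\nu y-\lambda x-\gamma' .$$

This affine function has no threshold other than $\xi$.

Let $x^*$ maximize $\ell$ on $J$, and put $y^*=\theta^\circ/g(x^*)$. Then $\ell'(x^*)=\alpha\nu y^*/x^*-\lambda$. Split $J\times Y$ at $x^*$ and $y^*$ into at most four nondegenerate rectangles. Choose

- $\xi=s$ on the rectangle with $x\le x^*$ and $y\ge y^*$;
- $\xi=t$ on the rectangle with $x\ge x^*$ and $y\le y^*$;
- $\xi=x^*$ on the other two.

On each rectangle, $(y-y^*)(x-\xi)\ge0$. Together with the convexity of $g$ on $J$, this gives

$$\Lambda_\xi(x,y,yg(x))=\ell(\xi)-\lambda(x-\xi)+\nu y\Big(\frac{g(x)}{g(\xi)}-1\Big)\ \ge\ \ell(\xi)+\Big(\frac{\alpha\nu y^*}{\xi}-\lambda\Big)(x-\xi).$$

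The right-hand side is nonnegative in each case. For $\xi=x^*$, it is a tangent of the concave function $\ell$. For $\xi=s<x^*$, its slope is at least $\ell'(x^*)\ge0$. For $\xi=t>x^*$, its slope is at most $\ell'(x^*)\le0$.

Since $\xi$ is an endpoint of the flow interval of its rectangle, Lemma 4.1 yields (7) on the factorable relaxation. In total, we have used at most $2k_a\cdot9\cdot4$ rectangles. □

### 6.2 Pairs of Pipes

The restriction to single pipes in Theorem 6.1 is necessary.

**Proposition 6.1** *For every $r\ge1$, there is an instance with circuit rank $r$, nonincreasing costs and optimal value normalized to $0$ such that $T_H(-\varepsilon)\ge(c_5/\varepsilon)^{r/2}$ for all $\varepsilon>0$. Adding the convex hulls of $r$ pairs of pipes in series closes the gap at the root.*

**Proof** Join $r$ triangles at the hub. In each, pipes 1 and 2 are in series, with resistance $1$ and flow $u$. A parallel pipe carries $3-u$ and has $y_3\in[2^{1-\alpha},2^{1+\alpha}]$ at no cost. All flow bounds are $[-1,2]$, so the feasible values of $u$ form the interval $[1,2]$. Each triangle contributes $\theta_1-\theta_2$ to the objective. This term vanishes on the convex hull of the two equations (1a) together with $x_1=x_2$.

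Suppose a box contains two feasible points with flows $s<t$ in some triangle. In this triangle, set

$$u=\frac{s+t}2,\qquad\theta_1=g(u),\qquad\theta_2=\frac{g(s)+g(t)}2,\qquad y_3=\frac{\theta_1+\theta_2}{g(3-u)},$$

and copy one of the two points in the other triangles. Pipes 1 and 3 satisfy (1a) within the box. Pipe 2 is the average of two solutions of (1a) with flows $s$ and $t$ and the same inlet potential. Both lie in the box, since $g(u)+g(s)$ and $g(u)+g(t)$ belong to $[2g(s),2g(t)]$.

Hence $\mathrm{LB}_H\le\theta_1-\theta_2\le-c_5(t-s)^2$, where $c_5=\frac18\min_{[1,2]}g''$. The feasible flows in a leaf with $\mathrm{LB}_H>-\varepsilon$ therefore lie in a cube of side $\sqrt{\varepsilon/c_5}$. These cubes must cover $[1,2]^r$. □

## 7 Conclusion

In this paper, we measured the envelopes of $y\,\mathrm{sgn}(x)|x|^\alpha$ by the branching they can save. One envelope cut is worth at most one branching, and the largest possible gain with $m$ expandable pipes on cycles is exactly $2^m$. It can thus far exceed the gains observed in [8]. For fixed circuit rank, however, the gain is at most linear in $m$, and this order is attained. The best base $K$ in Theorem 4.2 remains open.

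For nonincreasing costs, the gain of any single-pipe convexification is bounded independently of the accuracy. To obtain gains that grow with the accuracy in this model, one has to convexify several pipes together, the direction taken in [9] and proposed in [8]. For the modeling background of such extensions, we refer to [6].
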